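# The Limits of Routing Optimization with Vehicle-Customer Coordination

Claude

*Autonomous unpublished manuscript*

When customers can walk to meet a vehicle, the operator must choose the pickup order and the pickup locations together. This paper determines how well that can be done in a given polynomial time. We consider $n$ customers with a common destination, on an arbitrary road network with $N$ stopping locations. Walking distance is unrestricted, and walking takes at most $\lambda$ times as long as driving, for a fixed $\lambda>1$. First, for one vehicle and every $c\ge 2$, we give algorithms that run in time $N^c\,\mathrm{poly}(n)$ with approximation ratios arbitrarily close to

$$1+\frac{2(\lambda-1)}{\lambda+2\lfloor c\rfloor+1}.$$

Second, we prove that no algorithm with this running time has a smaller ratio, under the Strong Exponential Time Hypothesis. Both results extend to the makespan of any fixed number $m$ of vehicles, with $\lfloor c/m\rfloor$ in place of $\lfloor c\rfloor$. Third, when fleet size and capacity are part of the input, total travel time is NP-hard to approximate within any factor below $(3\lambda-1)/(\lambda+1)$. Finally, for one vehicle and equal walking speeds, planar networks admit an approximation scheme whose exponent does not depend on the accuracy, but no fully polynomial scheme unless P = NP.

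*Key words:* Vehicle-customer coordination; Floating targets; Approximation algorithms; Fine-grained complexity.

## 1. Introduction

Shuttles and shared rides need not collect passengers at their doors. A customer who starts walking when the vehicle is dispatched can meet it anywhere within a range that grows over time. Gambella et al. (2018) formalized this as vehicle routing with floating targets. Zhang et al. (2023) developed it into a family of problems with vehicle-customer coordination, in the plane and on road networks.

Zhang et al. distinguish *downstream* decisions (where and when to stop, given a sequence of customers) from *upstream* decisions (who is served by which vehicle, and in what order). In their dial-a-ride experiments, most of the gains arise upstream. That level is also the expensive one. For their basic pickup problem, the *Vehicle Routing Problem with Vehicle-Customer Coordination* (VRP–VCC), they enumerate customer sequences, and they switch to a heuristic on some instances with 16 to 20 customers.

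This paper asks how far any algorithm can improve on that enumeration. The usual reduction from the traveling salesman problem gives no answer, because it needs customers who are essentially immobile. We instead fix a bound $\lambda$ on the ratio of walking times to driving times. We study the VRP–VCC with unrestricted walking distance, as in Appendix A of Zhang et al., on road networks as in their Section 6. The answer is governed by the numbers

$$\rho_k=1+\frac{\lambda-1}{k+(\lambda+1)/2},\qquad k=0,1,2,\dots$$

We make four contributions.

- *The exact trade-off between time and accuracy (Sections 3–5.1).* For one vehicle and $c\ge2$, the infimum of the ratios attainable in time $N^c\,\mathrm{poly}(n)$ is $\rho_{\lfloor c\rfloor}$, under the Strong Exponential Time Hypothesis (SETH). For the makespan of a fixed number $m$ of vehicles, it is $\rho_{\lfloor c/m\rfloor}$. The algorithm is unconditional, and allows capacities and unequal walking speeds. The lower bound needs either one-way streets or congestion.
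- *Uniform networks (Section 5.2).* With two-way streets and constant speeds, a $(1+\varepsilon)$-approximation for one vehicle still requires $c\ge(\lambda-1)/\varepsilon-\lambda^2$, under SETH. This matches the algorithm's leading term, including its constant.
- *Large fleets (Section 5.3).* Every fixed fleet size admits a polynomial-time approximation scheme. When fleet size and capacity are part of the input, approximating total time within a factor below $\rho_0$ is NP-hard.
- *Small subsets of customers (Section 6).* For one vehicle and equal speeds, the worst-case gap between an instance and its costliest subinstance of $p$ customers tends to $\rho_0$ as $p$ grows. On planar networks it tends to 1, which yields a much faster scheme.

To illustrate, take $\lambda=5$, corresponding to speeds of 20 km/h and 4 km/h used by Zhang et al. For one vehicle, any guarantee above 1.1 can be obtained in time $N^{37}\,\mathrm{poly}(n)$. Under SETH, any guarantee below 1.1 requires an exponent of at least 38. These are worst-case statements about general networks, and our algorithms are intended to locate the limit rather than to be deployed.

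## 2. Literature Review

**Routing with floating targets.** Exact methods include branch-and-price (Gambella et al. 2018), dynamic programming (Zhang et al. 2023), and branch-price-and-cut (Paradowski et al. 2026). Golak et al. (2025) classify variants on a line, where the basic makespan problem takes linear time and their hardness results involve release times or deadlines. We know of no earlier approximation scheme, or hardness of approximation, for floating targets at a fixed speed ratio $\lambda>1$. We repeatedly use the fact that postponing a route preserves its feasibility, as do Paradowski et al. in their dominance test.

**Cooperative routing and clustering.** With immobile customers, the metric traveling salesman problem has no approximation scheme unless P = NP (Papadimitriou and Yannakakis 1993). The closest algorithmic precedent for our work is the cooperative version of Armon et al. (2006). To minimize the longest distance traveled by any participant, they enumerate a few nodes of the salesperson's path and send the customers there. Our *hubs* adapt that idea. Our *anchors* adapt the representatives in the $k$-supplier algorithm of Hochbaum and Shmoys (1986). What is new is that the two devices handle complementary parts of a route, and that their combination is optimal at every exponent. Our planar scheme follows the constraint generation of Bădoiu et al. (2002) and Abbasi et al. (2023).

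**Fine-grained approximability.** Trade-offs under SETH have been studied for graph diameter (Dalirrooyfard and Wein 2021, Li 2021) and $k$-center (Jin et al. 2025). We split variables into blocks as Pătraşcu and Williams (2010) do. We also need the inapproximability of parameterized set cover (Karthik et al. 2019, Lin 2019), with a very small universe. Lemma 3 is a variant of Lin's construction, and we claim no novelty for it. Theorem 3 uses the consistency construction of Feige et al. (1996).

## 3. Vehicle-Customer Coordination on Road Networks

### 3.1. Problem statement

Fix a rational $\lambda>1$. A network consists of $N$ stopping locations, a matrix $d$ of driving times, and a symmetric matrix $w$ of walking times. Both matrices are nonnegative, vanish on the diagonal, and satisfy the triangle inequality. We assume that

$$w(x,y)\le\lambda\, d(x,y)\qquad\text{for all }x,y. \tag{1}$$

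Each of $n\ge1$ customers $j$ starts at time 0 from a home location $H_j$. The customer has relative speed $S_j\ge1$, and needs time $w(x,y)/S_j$ to walk from $x$ to $y$. *Equal speeds* means that every $S_j=1$. There are $m$ vehicles of capacity $Q$, with $n\le mQ$, a common origin $O$ and a common destination $D$.

A *route* consists of stops $M_0=O,M_1,\dots,M_L=D$ and times satisfying

$$v_0\ge0,\qquad v_i\ge v_{i-1}+d(M_{i-1},M_i). \tag{2}$$

Locations may repeat, and the vehicle may wait. The route's *arrival time* is $v_L$. Customer $j$ can *board* at stop $i\in\{0,\dots,L\}$ if

$$w(H_j,M_i)\le S_jv_i. \tag{3}$$

A solution has at most $m$ routes. It assigns every customer to a route that the customer can board, with at most $Q$ customers per route. Its *total time* is the sum of the arrival times, which is the objective of the VRP–VCC. Its *makespan* is the largest arrival time. The two coincide for one vehicle.

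Running times count arithmetic operations. The polynomial in $N^c\,\mathrm{poly}(n)$ may depend on all fixed constants, including the approximation ratio. We take $c\ge2$ because the matrices have $N^2$ entries.

Our lower bounds use networks in which $d$ and $w$ are shortest-path times along streets. Pedestrians may use every street in both directions. We distinguish three classes.

- *One-way networks:* streets may be one-way, and every street takes exactly $\lambda$ times as long to walk as to drive.
- *Congested networks:* all streets are two-way, and this ratio lies in $[1,\lambda]$ on every street.
- *Uniform networks:* all streets are two-way and the ratio is always $\lambda$, so that $w=\lambda d$.

### 3.2. Main result

SETH (Impagliazzo and Paturi 2001) asserts that, for every $\delta>0$, there is a $q$ such that satisfiability of $q$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

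**THEOREM 1.** *Fix $\lambda>1$, a number $m$ of vehicles, and a real $c\ge2$. Let $k=\lfloor c/m\rfloor$.*

*(i) For every $\eta>0$, the makespan can be approximated within $\rho_k+\eta$ in time $N^c\,\mathrm{poly}(n)$. So can the total time.*

*(ii) Under SETH, no algorithm with running time $N^c\,\mathrm{poly}(n)$ approximates the makespan within a constant smaller than $\rho_k$. This holds with equal speeds and $Q=n$, both on one-way networks and on congested networks.*

**Table 1.** Approximation threshold for one vehicle and $\lambda=5$, under SETH.

| $\lfloor c\rfloor$ | 2 | 3 | 5 | 13 | 37 |
|---|---|---|---|---|---|
| Threshold | 9/5 | 5/3 | 3/2 | 5/4 | 11/10 |

## 4. Approximation with Hubs and Anchors

All proofs for this section are in EC.1.

**The downstream problem.** Fix a list of customers $a_1,\dots,a_q$. Let $F_i(x)$ be the earliest time at which a vehicle can reach $x$ after collecting $a_1,\dots,a_i$ in that order. Then $F_0(x)=d(O,x)$, and conditioning on the last pickup location gives

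$$F_i(x)=\min_y\left\{\max\left(F_{i-1}(y),\ \frac{w(H_{a_i},y)}{S_{a_i}}\right)+d(y,x)\right\}. \tag{4}$$

This solves the multi-stop problem on a network exactly, in time $O(qN^2)$. The hardness in Theorem 1 therefore lies entirely upstream.

**Two uses of a delay.** Suppose that an optimal route arrives at time $T$, and that we accept a delay $\Delta$. There are two ways to simplify the route.

First, a customer can walk along it to a later stop. Each unit of driving time covered on foot loses at most $\lambda-1$ relative to the vehicle. A single stop, which we call a *hub*, can thus replace all stops in the preceding $\Delta/(\lambda-1)$ time units.

Second, two customers of equal speed who board at about the same time $v$ live within walking time about $2v$ of each other. If $v<\Delta/2$, one can use the delay to walk to the other's home and then copy that customer's walk. We call the second customer an *anchor*. This works wherever the anchor is collected, so Equation (4) can find the pickup location.

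Guessing a hub costs a factor $N$, whereas guessing an anchor costs only a factor $n$. The destination is a free hub. Hence $k$ guessed hubs suffice when

$$T=\frac{\Delta}{2}+(k+1)\frac{\Delta}{\lambda-1},$$

which is equivalent to $T+\Delta=\rho_kT$.

**Candidates.** Fix integers $k,p\ge0$. Choose a list of $q\le p$ customers and a list of locations $z_1,\dots,z_\ell$ with $\ell\le k$, and put $z_{\ell+1}=D$. Let $X_1,\dots,X_q$ be pickup locations attaining $F_q(z_1)$, with ties broken arbitrarily. The resulting *candidate* is the stop sequence

$$O,\ X_1,\dots,X_q,\ z_1,\dots,z_\ell,\ D.$$

**LEMMA 1.** *Suppose that all customers in a set $J$ can board a route with arrival time $T$. If $p\ge1$, they can all board some candidate, suitably timed, with arrival time at most $(\rho_k+\lambda/p)T$. If $p=0$, the same holds with the factor $1+(\lambda-1)/(k+1)$.*

For a candidate with stops $M_i$, let $r_i$ be the remaining driving time from stop $i$. Given an arrival time $C\ge r_0$, the latest feasible stop times are $C-r_i$. With these times, customer $j$ can board exactly when $C$ is at least

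$$C_j=\max\left\{r_0,\ \min_i\left(r_i+\frac{w(H_j,M_i)}{S_j}\right)\right\}. \tag{5}$$

**Algorithm 1.** Hubs and anchors.

1. Solve Equation (4) for every list of at most $p$ customers.
2. Form all candidates. Time each one in $n$ ways, using the arrival times $C_1,\dots,C_n$.
3. For every choice of at most $m$ timed candidates, with repetition allowed, test by maximum flow whether all customers can be assigned within capacity.
4. Return the best feasible choice.

Taking $p=\lceil\lambda/\eta\rceil$ gives Theorem 1(i). For one vehicle, taking $p=0$ gives the slightly weaker ratio $1+(\lambda-1)/(k+1)$ in $O(nN^k)$ operations.

## 5. Lower Bounds

All proofs for this section are in EC.2.

### 5.1. Layered networks

We construct a network in which both ways of redirecting a customer cost the full delay. Put $\Delta=\lambda-1$. The construction takes an offset $t\ge\Delta/2$ and nonempty families $\mathcal A_1,\dots,\mathcal A_K$ of subsets of a universe $U$. We assume that every element belongs to some set. Each element is a customer with $S_j=1$ and a separate home.

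*Layer* $i$ has one node for each set of $\mathcal A_i$. Every node has a *level* $\varphi$:

- the origin and all homes have level 0;
- nodes in layer $i$ have level $t_i=t+i-1$;
- the destination has level $T=t+K$.

*Main streets* join $O$ to all of layer 1, every node of a layer to all of the next, and all of layer $K$ to $D$. Their driving time is the difference in level, and their walking time is $\lambda$ times that. An *access street*, of walking time $t_i$, joins $H_j$ to each node of layer $i$ whose set contains $j$. There are three versions.

| Version | Driving time of an access street | Driving directions |
|---|---|---|
| One-way | $t_i/\lambda$ | Main streets toward $D$; access streets toward homes |
| Congested | $t_i$ | Both |
| Uniform | $t_i/\lambda$ | Both |

To keep driving times finite, each one-way street has a parallel return street of driving time $T+\Delta$ and walking time $\lambda(T+\Delta)$. Return streets do not affect $w$, and no route arriving before $T+\Delta$ can use them. We expand routes along shortest driving paths, and regard every node passed as a stop.

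In every version, a vehicle that drives straight through one node per layer arrives at time $T$. Every element of the $K$ chosen sets can board it. Lemma 2 provides a converse.

**LEMMA 2.** *(a) In every version, if $x$ is neither $H_j$ nor adjacent to $H_j$, then $w(H_j,x)\ge\varphi(x)+\Delta$.*

*(b) In the one-way and congested versions, any route that $j$ can board and that arrives before $T+\Delta$ visits a layer node whose set contains $j$.*

On two-way streets, a vehicle may use its slack to visit extra nodes. Lemma 3 makes any bounded number of extra visits useless.

**LEMMA 3.** *Fix positive integers $g$ and $h$. Given a CNF formula with $\nu$ variables and $\mu$ clauses, one can construct $O(2^{\nu/g})$ subsets of a universe of size $\mathrm{poly}(\nu,\mu)$, in time $2^{\nu/g}\,\mathrm{poly}(\nu,\mu)$, with the following properties. If the formula is satisfiable, $g$ of the sets cover the universe. Otherwise, no collection of at most $h$ sets does.*

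SKETCH OF THE PROOF OF THEOREM 1(ii) (FOR DETAILS, SEE EC.2). Take $t=\Delta/2$ and $k+1$ layers, so that $(T+\Delta)/T=\rho_k$. Place in each layer the family from Lemma 3 with $g=m(k+1)$. A satisfiable formula gives makespan at most $T$, and an unsatisfiable one gives at least $T+\Delta$. Since $N$ is about $2^{\nu/g}$ and $c<g$, distinguishing these cases in time $N^c\,\mathrm{poly}(n)$ contradicts SETH. □

### 5.2. Uniform networks

Lemma 2(b) can fail in the uniform version, because the vehicle can take shortcuts through homes. We prevent this by increasing the offset and adding customers whom any such shortcut would leave behind.

**THEOREM 2.** *Fix $\lambda>1$ and $c\ge2$, and consider one vehicle with equal speeds on uniform networks. Under SETH, no algorithm with running time $N^c\,\mathrm{poly}(n)$ has a constant approximation ratio smaller than*

$$1+\frac{\lambda-1}{\lfloor c\rfloor+\lambda^2}.$$

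Together with Theorem 1(i), this shows that the exponent needed for ratio $1+\varepsilon$ is $(\lambda-1)/\varepsilon$ up to an additive $O(\lambda^2)$, even when walking and driving share one symmetric metric.

### 5.3. Large fleets

The exponent of Algorithm 1 grows with the fleet size. Some dependence on the fleet size is unavoidable.

**THEOREM 3.** *Fix $\lambda>1$, and let $m$ and $Q$ be part of the input. It is NP-hard to approximate total time within any constant smaller than $\rho_0=(3\lambda-1)/(\lambda+1)$, even with equal speeds on one-way networks.*

## 6. Routing from Small Subsets of Customers

Exact methods handle small instances, so it is natural to solve for a few customers and let the others walk to the resulting route. Throughout this section, there is one vehicle and speeds are equal. Proofs are in EC.3.

Let $\mathrm{OPT}$ be the optimal arrival time. Let $B_p$ be the largest optimum over subinstances with at most $p$ customers, so that $B_p\le\mathrm{OPT}$. The next result identifies the limit of this bound, with no complexity assumption.

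**THEOREM 4.** *For every $p\ge2$, every instance satisfies*

$$\mathrm{OPT}\le\left(\rho_0+\frac{\lambda}{p-1}\right)B_p.$$

*For every $p\ge2$, some instance on a one-way network satisfies $\mathrm{OPT}\ge\rho_0B_p>0$.*

Planarity removes the gap. Consider the following procedure, for $0<\varepsilon\le1$.

**Algorithm 2.** Customer generation.

1. Let $R$ consist of one customer maximizing $w(H_j,D)$.
2. Find an optimal route for $R$, by applying Equation (4) to every ordering of $R$.
3. Postpone this route by $\varepsilon$ times its arrival time.
4. If everyone can board, return the postponed route. Otherwise, add a customer who cannot board to $R$, and go to Step 2.

**THEOREM 5.** *Suppose that walking times are shortest-path distances in a planar graph, or $\ell_1$ or $\ell_2$ distances between $N$ points of the plane. Then Algorithm 2 stops after a number of rounds bounded in terms of $\lambda$ and $\varepsilon$. It returns a $(1+\varepsilon)$-approximation in time $f(\lambda,\varepsilon)(N^2+n)$, for some function $f$.*

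*For every fixed $\lambda>1$, planar one-way networks admit no fully polynomial approximation scheme unless P = NP.*

## 7. Conclusion

With a fixed speed ratio and unrestricted walking, a short delay lets many customers share one pickup. This gives an approximation scheme on every road network, for every fixed fleet size. Under SETH, its trade-off between accuracy and the exponent of $N$ is optimal for one vehicle, and for the makespan of a fixed fleet. Better guarantees at the same exponent must use more structure, as Algorithm 2 does on planar networks.

Several questions remain open. We do not decide whether the threshold $\rho_k$ itself is attained. We do not determine the exact threshold on uniform networks, or for total time with a fixed fleet of two or more vehicles. Finally, our lower bounds concern networks, and leave open the complexity of the continuous Euclidean and Manhattan problems at a fixed speed ratio.

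## Appendix EC.1: Proofs of statements on approximation (Section 4)

By Equations (1) and (2), the triangle inequality and the symmetry of $w$, any two stops $M,M'$ of a route, at times $v,v'$, satisfy

$$w(M,M')\le\lambda|v-v'|. \tag{EC.1}$$

### Proof of Lemma 1

Fix a boarding stop on the given route for each customer in $J$. If $T=0$, Equation (EC.1) shows that everyone in $J$ can board at $D$ at time 0, so the candidate $O,D$ suffices. Assume that $T>0$, and first let $p\ge1$. Put

$$b=\frac{T}{k+(\lambda+1)/2},\qquad \Delta=(\lambda-1)b,\qquad \delta=\frac{\Delta}{2p}.$$

Then $T=\Delta/2+(k+1)b$, $T+\Delta=\rho_kT$, and $\delta\le T/p$. Partition $[0,\Delta/2)$ into $p$ *early* intervals of length $\delta$. Partition $[\Delta/2,T]$ into $k+1$ *late* intervals of length $b$.

*The candidate.* In each late interval that contains a stop time, take the last such stop as a hub. The final interval contributes $D$, so there are at most $k$ other hubs. In each early interval in which a customer of $J$ boards, take a slowest such customer as an anchor. List the anchors $a_1,\dots,a_q$ and the hubs in chronological order, and form their candidate.

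*Its timing.* The given route collects the anchors in order before it reaches $z_1$. Hence $F_q(z_1)$ is at most the original time of $z_1$. We can therefore leave $O$ at time 0, visit each $X_i$ at the pickup time $u_i$ supplied by Equation (4), and visit the hubs at their original times. Now postpone every stop by $\Delta+\lambda\delta$. The arrival time is at most $(\rho_k+\lambda/p)T$.

*Late customers.* Suppose that $j$ originally boards at time $v$ in a late interval, whose hub has original time $v'$. Then $0\le v'-v\le b$. By Equation (EC.1) and $S_j\ge1$, the customer can reach the hub by time

$$v+\lambda(v'-v)=v'+(\lambda-1)(v'-v)\le v'+\Delta.$$

*Early customers.* Suppose that $j$ originally boards at time $v$ in an early interval, whose anchor $a=a_i$ originally boards at time $v'$. Since $S_j\ge S_a\ge1$,

$$\frac{w(H_j,H_a)}{S_j}\le\frac{S_jv+\lambda\delta+S_av'}{S_j}\le\Delta+\lambda\delta. \tag{EC.2}$$

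Moreover, $w(H_a,X_i)/S_j\le w(H_a,X_i)/S_a\le u_i$. So $j$ can reach $X_i$ by its postponed time $u_i+\Delta+\lambda\delta$.

For $p=0$, put $b=T/(k+1)$ and partition all of $[0,T]$ into late intervals. Postpone by $(\lambda-1)b$ and apply the argument for late customers. □

### Proof of Theorem 1(i)

Take $p=\lceil\lambda/\eta\rceil$ and an optimal solution for either objective. Apply Lemma 1 to each route that carries customers, with $J$ the set assigned to it. By Equation (5), we can replace the resulting candidate's arrival time by $\max_{j\in J}C_j$ without increasing it.

Algorithm 1 examines this choice of timed candidates, and the original assignment is feasible for it. Each arrival time has grown by a factor of at most $\rho_k+\eta$. The same is therefore true of their maximum and their sum.

Step 1 takes time $O(n^pN^2)$. There are $O(n^{p+1}N^k)$ timed candidates, and each flow test takes time $\mathrm{poly}(n)$. The total is $(N^2+N^{mk})\,\mathrm{poly}(n)$, and $\max(2,mk)\le c$. □

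## Appendix EC.2: Proofs of the lower bounds (Section 5)

In each reduction below, a satisfiable formula yields a cover of the universe. If some element belongs to no set, we reject the formula at once. We may therefore assume that every element belongs to a set.

### Proof of Lemma 2

(a) Define the *excess* of walking a street from $x$ to $y$ as its walking time minus $\varphi(y)-\varphi(x)$. The possibilities are as follows.

| Step | Excess |
|---|---|
| Home to layer $i$ | $0$ |
| $O$ to layer 1 | $(\lambda-1)t$ |
| Layer to the next layer, or to $D$ | $\lambda-1$ |
| Layer, or $D$, to the preceding layer | $\lambda+1$ |
| Layer 1 to $O$ | $(\lambda+1)t$ |
| Layer $i$ to a home | $2t_i$ |

All excesses are nonnegative. Since $2t\ge\Delta$, every step that leaves a layer node has excess at least $\Delta$.

A path from $H_j$ to $x$ has at least two steps, and its second step leaves a layer node. Its total excess is its walking time minus $\varphi(x)$, which proves the claim.

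(b) In these versions, driving along a street raises the level by at most the driving time. A route that stops at $x$ at time $v$ therefore has arrival time at least $v+T-\varphi(x)$.

If $j$ boards at $x$ and the route arrives before $T+\Delta$, then $v<\varphi(x)+\Delta$. By part (a), $x$ is $H_j$ or is adjacent to it. In either case the route visits a neighbor of $H_j$, which is a layer node whose set contains $j$. □

### Proof of Lemma 3

Pad the variables and divide them into $g$ blocks of size $L=\lceil\nu/g\rceil$. An assignment to a block is a string $\alpha\in\{0,1\}^L$. For a list of positions $I\in\{1,\dots,L\}^h$, write $\alpha|_I\in\{0,1\}^h$ for the bits at those positions.

The universe consists of all pairs $(I,f)$, where $f$ maps each tuple $z=(z_1,\dots,z_g)\in(\{0,1\}^h)^g$ to a clause. It has $L^h\mu^{2^{hg}}$ elements.

For each block $i$ and string $\alpha$, define a set $A(i,\alpha)$. It contains $(I,f)$ if there is a tuple $z$ such that $z_i=\alpha|_I$ and assigning $\alpha$ to block $i$ makes a literal of $f(z)$ true. There are $g2^L$ sets, and they can be constructed in the stated time.

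*Satisfiable formulas.* Let $(\alpha_1,\dots,\alpha_g)$ be a satisfying assignment. Given $(I,f)$, put $z_i=\alpha_i|_I$ for all $i$. Some $\alpha_i$ makes a literal of $f(z)$ true. Hence the sets $A(i,\alpha_i)$ cover the universe.

*Unsatisfiable formulas.* Select at most $h$ pairs $(i,\alpha)$. Some list $I$ distinguishes all distinct strings among them. Indeed, while two distinct strings agree on the positions chosen so far, add a position where they differ. Each addition increases the number of distinct restrictions, so at most $h-1$ are needed. Pad the list to length $h$.

For each tuple $z$, the selected pairs with $\alpha|_I=z_i$ include at most one string per block. Extend these strings to a full assignment, and let $f(z)$ be a clause that it falsifies. By construction, $(I,f)$ belongs to none of the selected sets. □

### Proof of Theorem 1(ii)

Set $K=k+1$ and $t=\Delta/2$. Then $T=k+(\lambda+1)/2$ and $(T+\Delta)/T=\rho_k$. Every street has driving time at least $\theta=\min(1,t/\lambda)$. Put

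$$g=m(k+1),\qquad h=m\left\lceil\frac{T+\Delta}{\theta}\right\rceil.$$

Note that $g>c$. Given a $q$-CNF formula on $\nu$ variables, remove repeated clauses, so that $\mu=O(\nu^q)$. Apply Lemma 3, and place a copy of the resulting family in every layer. Use either the one-way or the congested version, with $Q=n$.

**Claim 1: A satisfiable formula gives makespan at most $T$.** Divide the $g$ covering sets among the vehicles, $k+1$ each. Every vehicle visits its sets in consecutive layers.

**Claim 2: An unsatisfiable formula gives makespan at least $T+\Delta$.** Otherwise, each route traverses fewer than $(T+\Delta)/\theta$ streets. The fleet then visits at most $h$ layer nodes. Their sets cover the universe by Lemma 2(b), contradicting Lemma 3.

**Claim 3: The matrices $d$ and $w$ can be computed in time $N^2\,\mathrm{poly}(n)$.** Run Dijkstra's algorithm to and from each home. In total time $O(nN^2)$, this gives for every pair of nodes the best path that contains a home. Among paths that avoid all homes, the shortest time between two distinct nodes depends only on their layers, counting $O$ and $D$ as layers. A constant number of further runs gives these times. Take the smaller of the two values for each pair.

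We have $n=\mathrm{poly}(\nu)$ and $N\le2^{\nu/g}\,\mathrm{poly}(\nu)$. An algorithm with ratio below $\rho_k$ distinguishes Claims 1 and 2. It therefore decides the formula in time $2^{c\nu/g}\,\mathrm{poly}(\nu)$, including the construction. The constant $c/g<1$ does not depend on $q$, contradicting SETH. □

### Proof of Theorem 2

Put $K=\lfloor c\rfloor+1$ and $t=\lambda^2-1\ge\Delta/2$, so that $T=\lfloor c\rfloor+\lambda^2$. Define $\theta$ and $h$ as above, with $m=1$. Apply Lemma 3 with $g=K$, and place a copy of the family in every layer.

For each layer, create $h+1$ new elements, called its *guards*. Add them to every set of that layer and to no other set. Use the uniform version. A satisfiable formula still gives a route that arrives at $T$ and serves everyone.

Suppose that the formula is unsatisfiable, but that a route serves everyone and arrives at time $C<T+\Delta$. It visits at most $h$ nodes other than $O$. In particular, each layer has a guard whose home is not visited.

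**Claim: The route visits no home.** Suppose otherwise, and let $\tau$ be the time of its last stop at a home. Every street out of $O$ takes time $t$, so $\tau\ge t$.

After that stop, the vehicle enters some layer $l$ at time at least $\tau+t_l/\lambda$, and then uses only main streets. Every later stop $x$, at time $v$, therefore satisfies

$$v\ge\tau+\frac{t_l}{\lambda}+|\varphi(x)-t_l|\ge\tau+\frac{\varphi(x)}{\lambda}, \tag{EC.3}$$

$$C\ge v+T-\varphi(x). \tag{EC.4}$$

If $\tau\ge T-1$, apply Equation (EC.3) to the final stop. Since $T\ge\lambda^2$, we obtain $C\ge T-1+\lambda=T+\Delta$, a contradiction.

Otherwise $t_1\le\tau<t_K$. Choose the layer $i\ge2$ with $t_i-1\le\tau<t_i$, and note that $t_i\ge\lambda^2$. Take a guard of this layer whose home is not visited. The guard needs time at least $t_i>\tau$ to reach any other node, and so boards at a later stop $x$, at some time $v$.

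If $x$ is in layer $i$, Equation (EC.3) gives $v\ge t_i-1+\lambda=\varphi(x)+\Delta$. If $x$ is elsewhere, Lemma 2(a) also gives $v\ge\varphi(x)+\Delta$. Equation (EC.4) then yields $C\ge T+\Delta$. This contradiction proves the claim.

The route thus uses only main streets, and Equation (EC.4) holds at every stop. By Lemma 3, some original element belongs to none of the visited sets. By Lemma 2(a), this customer boards at a stop $x$ at time at least $\varphi(x)+\Delta$. Again $C\ge T+\Delta$, a contradiction.

The gap is $(T+\Delta)/T=1+(\lambda-1)/(\lfloor c\rfloor+\lambda^2)$. The running-time argument is the same as for Theorem 1(ii). □

### Proof of Theorem 3

By the PCP theorem (Arora et al. 1998), there is a $\gamma>0$ for which the following two cases are NP-hard to distinguish: a 3-CNF formula is satisfiable, or every assignment satisfies at most a fraction $1-\gamma$ of its $\mu$ clauses.

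Fix $\eta>0$, and choose $s$ with $(1-\gamma)^s\le\eta$. Order the $m=\mu^s$ tuples of $s$ clauses. For each pair of tuples $\pi<\pi'$ and each variable $y$ occurring in both, create two elements, $(\pi,\pi',y,0)$ and $(\pi,\pi',y,1)$.

Let $e(\pi)$ be the number of these pairs of elements that involve $\pi$. Put $Q=1+\max_\pi e(\pi)$, and give each tuple $Q-e(\pi)\ge1$ private elements. The universe then has exactly $mQ$ elements.

For each assignment $\alpha$ to the variables of $\pi$ that satisfies all its clauses, create a set containing:

- all private elements of $\pi$;
- the element $(\pi,\pi',y,\alpha(y))$, for each $\pi'>\pi$ and each shared variable $y$;
- the element $(\pi',\pi,y,1-\alpha(y))$, for each $\pi'<\pi$ and each shared variable $y$.

Every set has size $Q$. Two sets are disjoint exactly when they belong to different tuples and their assignments agree on shared variables. Use these sets as the only layer of the one-way network, with $t=\Delta/2$ and hence $T=(\lambda+1)/2$. Provide $m$ vehicles of capacity $Q$.

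In the first case, a satisfying assignment gives $m$ disjoint sets. They partition the universe, so the optimal total time is at most $mT$.

In the second case, consider any solution. Every vehicle must carry exactly $Q$ customers. A vehicle that arrives before $T+\Delta$ visits exactly one layer node. By Lemma 2(b), its passengers are precisely that node's set.

The sets of all such vehicles are pairwise disjoint. They therefore belong to distinct tuples, and one assignment satisfies all clauses of those tuples. There are at most $(1-\gamma)^sm\le\eta m$ such tuples, so the total time is at least $m(T+\Delta)-\eta m\Delta$.

Since $\Delta<2T$, the gap is at least $\rho_0-2\eta$. The reduction is polynomial for each fixed $\eta$. □

## Appendix EC.3: Proofs of statements on small subsets (Section 6)

### Proof of Theorem 4

Write $B=B_p$, $\Delta=(\rho_0-1)B$ and $\delta=\Delta/(2(p-1))$. Then $(\lambda-1)(B-\Delta/2)=\Delta$ and $\delta\le B/(p-1)$.

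Call a customer $j$ *remote* if $w(H_j,D)>B+\Delta$. If $j$ boards at time $v\ge\Delta/2$ a route that arrives by $B$, Equation (EC.1) gives

$$w(H_j,D)\le v+\lambda(B-v)\le B+\Delta.$$

A remote customer can therefore board such a route only before time $\Delta/2$.

Take a maximal set $R$ of remote customers whose homes are at pairwise walking times greater than $\Delta+\lambda\delta$. If $|R|\ge p$, then $p$ of them can board a common route that arrives by $B$. Two of their boarding times, which lie in $[0,\Delta/2)$, differ by at most $\delta$. As in Equation (EC.2), their homes are within $\Delta+\lambda\delta$ of each other, a contradiction.

Hence $|R|<p$, and some route serves $R$ and arrives by $B$. Let it wait at $D$ until $B$, and then postpone it by $\Delta+\lambda\delta$.

Customers who are not remote can board at $D$. By maximality, each remote customer can reach the home of a member of $R$ during the postponement, and then copy that member's walk. Thus

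$$\mathrm{OPT}\le B+\Delta+\lambda\delta\le\left(\rho_0+\frac{\lambda}{p-1}\right)B.$$

For the example, use the one-way network with one layer and $t=(\lambda-1)/2$. Let the universe have $p+1$ elements, and let the layer contain all subsets of size $p$. Then $B_p=T=(\lambda+1)/2$. A route that arrives before $T+\lambda-1$ visits just one layer node, and so misses a customer by Lemma 2(b). Hence $\mathrm{OPT}\ge T+\lambda-1=\rho_0B_p$. □

### Proof of Theorem 5

**The algorithm.** We use the following consequence of Theorems 1.3 and 1.6 of Abbasi et al. (2023). For each $\beta\in(0,1)$, there is a number $s(\beta)$ with this property. In a planar graph metric, or in the $\ell_1$ or $\ell_2$ plane, suppose that points $x_1,y_1,\dots,x_\ell,y_\ell$ and a radius $r>0$ satisfy

$$w(x_a,y_b)\le r\quad\text{for all }b<a,\qquad w(x_a,y_a)>(1+\beta)r\quad\text{for all }a. \tag{EC.5}$$

Then $\ell\le s(\beta)$.

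Let $T_i$ be the optimum found in round $i$. We have $T_1\le T_i\le\mathrm{OPT}$, so any returned route has ratio at most $1+\varepsilon$.

By Equation (EC.1), the initial customer is within walking time $\lambda T_1$ of $D$. By the choice of that customer, so is everyone else. A vehicle that waits at $D$ until $\lambda T_1$ serves all customers, so $\mathrm{OPT}\le\lambda T_1$. If $T_1=0$, the algorithm stops in the first round. Otherwise, rescale so that $T_1=1$.

Put $\delta=\varepsilon/(4\lambda)$, and cover $[0,\lambda]$ by $\lceil\lambda/\delta\rceil$ consecutive intervals of length $\delta$. Let $j_i$ be the customer added in round $i$. For two unsuccessful rounds $i<i'$, customer $j_i$ boards the unpostponed route of round $i'$. Color the pair $\{i,i'\}$ by an interval that contains this boarding time.

Suppose that all pairs among rounds $i_0<i_1<\dots<i_\ell$ have the color $[\theta-\delta,\theta]$. For each $a\ge1$, the route of round $i_a$ has a stop $x_a$ in that interval, because $j_{i_0}$ boards during it. Let $y_a$ be the home of $j_{i_a}$, and put $r=\theta+\lambda\delta\le2\lambda$.

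For $b<a$, customer $j_{i_b}$ boards that route in the same interval. Equation (EC.1) gives $w(x_a,y_b)\le r$. On the other hand, $j_{i_a}$ cannot board at $x_a$ even after the postponement, so

$$w(x_a,y_a)>\theta-\delta+\varepsilon\ge r+\frac{\varepsilon}{2}\ge\left(1+\frac{\varepsilon}{4\lambda}\right)r.$$

This is Equation (EC.5), and hence $\ell\le s(\varepsilon/(4\lambda))$. By Ramsey's theorem, the number of rounds is bounded in terms of $\lambda$ and $\varepsilon$. Each round takes time $O(|R|!\,|R|N^2+|R|n)$, which proves the running time.

**Hardness.** Planar monotone 3-SAT is NP-complete (de Berg and Khosravi 2012). In that problem, the variables lie on a horizontal line. Each clause either lies above the line and has only positive literals, or lies below it and has only negative literals. The connections from clauses to variables do not cross.

Given such a formula on $\nu$ variables, take its clauses as the universe. Use the one-way network with $\Delta=\lambda-1$, $t=\Delta/2$ and $K=2\nu-1$.

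Layer $2i-1$ has two nodes. One holds the clauses containing variable $i$ and is drawn above the line. The other holds the clauses containing its negation and is drawn below. Each even layer has one node, which holds the empty set and lies on the line. The main streets form a chain of four-cycles, and the access streets follow the given drawing, so the network is planar.

A route that arrives before $T+\Delta$ visits exactly one node per layer, and so selects a truth assignment. By Lemma 2(b), it serves everyone only if that assignment satisfies the formula. The optimum is thus $T$ for a satisfiable formula, and at least $T+\Delta$ otherwise. Since $T/\Delta=O(\nu)$, a fully polynomial scheme with $\varepsilon=\Delta/(2T)$ would decide satisfiability in polynomial time. □
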